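# A Third Private Key in a Four-Terminal Network: Capacity Region for Degraded Sources When Only an Untrusted Terminal Speaks

Claude

*Autonomous unpublished manuscript*

**Abstract: In the four-terminal source model of Babaheidarian, Salimi and Aref, Terminal 3 sends one public message to set up a secret key with Terminals 1 and 2 and a private key with each of them. All keys are hidden from Terminal 4. We add a third private key, shared by the two silent terminals and hidden from Terminal 3 as well. For finite sources forming the Markov chain $X_3-X_1-X_2-X_4$, the single-letter capacity region of all four keys is determined for every public rate. With unlimited public rate, the capacity of the third key alone is obtained for all twelve Markov chains of the four sources. For a source on a cycle with parameter $L$, the full third key costs $\Theta(1/L^2)$ bits of private key and of public rate, and no scheme pays less. An example shows that the formula for the region fails if the chain is weakened to stochastic degradedness.**

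## I. INTRODUCTION

A terminal that coordinates key agreement in a wireless network need not be trusted with every key. Two users may want a key that their base station cannot read, even when the base station is the only one able to broadcast.

Key agreement from correlated sources began with Maurer [1] and Ahlswede and Csiszár [2]. Csiszár and Narayan [3] added a helper and rate constraints. The simultaneous generation of a secret key and a private key was studied by Ye and Narayan [4], and its capacity region was completed by Zhang et al. [5]. Two private keys with one-way discussion were considered in [6]. Babaheidarian, Salimi and Aref [7] combined a secret key, two private keys and an external eavesdropper, with only Terminal 3 speaking. Their Corollary 3 gives the capacity region for the chain $X_3-X_1-X_2-X_4$. They proposed as further work the case of an untrusted Terminal 3 and three private keys.

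The third key differs from the others because neither of its holders can speak. In [3], [8] and [9], some holder of the key takes part in the discussion. Chan et al. [10] point out that little is known when all holders are silent. Without discussion, the answer is given by the common part of Gács and Körner [11], and Chan et al. [12] showed that discussion of vanishing rate adds nothing, also with untrusted helpers. In the assisted common information of [13] a helper speaks at a positive rate, but it sees the observations of both users.

In this paper, we determine how far Corollary 3 of [7] can be improved by a third private key. For the same chain, we find the capacity region of all four keys at every public rate. The main part is the converse, a lower bound on what Terminal 3 must disclose before the silent terminals can agree on something it does not know. Compared to [11] and [12], the public rate is arbitrary. Compared to [13], the helper has only its own source and must not learn the key. We know of no earlier converse for this trade-off.

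Section II describes the model, Section III states the results, Section IV proves them, and Section V concludes. Alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. We write $X^{\setminus i}$ for the sequence $X^N$ without its $i$th entry.

## II. PROBLEM SETUP

Terminal $j$ observes $X_j^N$, where the sequences consist of i.i.d. copies of $(X_1,X_2,X_3,X_4)$. Terminal 3 may also use a private random variable $M$, independent of the sources. From $(X_3^N,M)$ it computes a public message $F\in\mathcal F$, the secret key $K_0$, and the private keys $K_1,K_2$.

For $j=1,2$, Terminal $j$ estimates $K_0$ and $K_j$ by functions of $(X_j^N,F)$. In addition, Terminal 2 computes the third private key $K_3$ as a function of $(X_2^N,F)$, and Terminal 1 computes its estimate $\hat K_3$ as a function of $(X_1^N,F)$. The key $K_j$ takes values in $\mathcal K_j$.

***Definition 1***: The rates $(R_0,R_1,R_2,R_3)$ are achievable at public rate $R_F\in[0,\infty]$ if, for every $\varepsilon>0$ and all large $N$, some scheme satisfies

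$$\Pr\{\text{some estimate differs from its key}\}<\varepsilon, \tag{1}$$

$$I(K_1;X_2^N,F)<N\varepsilon,\quad I(K_2;X_1^N,F)<N\varepsilon,\quad I(K_3;X_3^N,M)<N\varepsilon, \tag{2}$$

$$I(K_0,K_1,K_2,K_3;X_4^N,F)<N\varepsilon, \tag{3}$$

$$H(K_j)>N(R_j-\varepsilon),\quad \log|\mathcal K_j|<H(K_j)+N\varepsilon\quad(0\le j\le3), \tag{4}$$

$$\log|\mathcal F|<N(R_F+\varepsilon). \tag{5}$$

The capacity region at public rate $R_F$ is the set of achievable rates.

With $K_3$ constant and $R_F=\infty$, these are the conditions of [7]. Our converses allow the keys to depend on $M$, and our schemes do not use $M$.

Fano's inequality and (1)–(4) give $\log|\mathcal K_j|=O(N)$. Replacing a key by its estimate therefore changes entropies negligibly. In particular, the model is symmetric in Terminals 1 and 2.

***Definition 2***: Let $U-X_3-(X_1,X_2,X_4)$ be a Markov chain. For each value $u$, let $G_u$ be the bipartite graph whose edges are the pairs $(x_1,x_2)$ with $p(x_1,x_2|u)>0$. The *common part given $U$*, written $J$, is the connected component of $G_U$ that contains the edge $(X_1,X_2)$. For the choice $U=X_3$, we write $J^*$ for the pair $(X_3,J)$.

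Thus $J$ is a function of $(U,X_1)$ and also of $(U,X_2)$. Every variable with both properties is a function of $(U,J)$. If $p(u,x_3)>0$, the graph of $x_3$ is a subgraph of $G_u$. Hence $J$ is always a function of $(U,J^*)$.

## III. STATEMENT OF RESULTS

***Theorem 1:*** **(*capacity region*)** Let the sources form the Markov chain $X_3-X_1-X_2-X_4$. Non-negative rates are achievable at public rate $R_F$ if and only if $R_2=0$ and

$$R_0\le I(U;X_2|X_4), \tag{6}$$

$$R_1\le I(V;X_1|U,X_2), \tag{7}$$

$$R_3\le H(J|U,X_3), \tag{8}$$

$$R_0+R_3\le I(U;X_2|X_4)+H(J|U,X_4), \tag{9}$$

$$R_F\ge I(U;X_3|X_2)+I(V;X_3|U,X_1) \tag{10}$$

for some $(U,V)$ with $(U,V)-X_3-(X_1,X_2,X_4)$, where $J$ is the common part given $U$. It suffices to take $|\mathcal U|\le|\mathcal X_3|+6$ and $|\mathcal V|\le|\mathcal X_3|+2$.

For $R_F=\infty$ one may take $V=X_3$. The section $R_3=0$ is then the region of [7, Corollary 3].

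***Remark 1***: Terminal 3 lets both silent terminals decode $U$. This deletes edges from their graph and splits it into components. Terminal 3 does not know which component occurred, and the third key is extracted from that uncertainty. Disclosing $U$ reduces the private key available to Terminal 1. By (9), the secret key and the third key also share one budget against Terminal 4.

***Corollary 1***: If $X_3-X_1-X_2$ and $X_4$ is constant, the largest third key rate at public rate $R_F$ is

$$\max\{H(J|U,X_3):\ U-X_3-(X_1,X_2),\ I(U;X_3|X_2)\le R_F\}.$$

This follows from Theorem 1 with $V$ constant, since (8) then implies (9) at $R_0=0$. It extends the Gács–Körner theorem to a rate-limited untrusted helper.

The next bound holds for every source. It is a conditional form of the Gács–Körner theorem, and we include a proof for completeness.

***Proposition 1***: Let $E$ be either a constant or $X_4$. Let $p_*$ be the smallest positive value of $p(x_1,x_2|x_3)$. Every scheme satisfying (1) has

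$$\tfrac1N H(K_3|X_3^N,M,E^N)\le H(J^*|X_3,E)+\tfrac{\varepsilon}{p_*}\log|\mathcal X_2|.$$

In particular, every achievable rate satisfies $R_3\le H(J^*|X_3)$.

***Corollary 2***: Let $R_F=\infty$, and let the four sources form a Markov chain in any of the twelve possible orders. The largest third key rate is:

1. zero, if $X_1$ and $X_2$ are not adjacent in the chain (six orders);
2. $H(J^*|X_3,X_4)$, if $X_3$ and $X_4$ both lie on the same side of the adjacent pair $X_1,X_2$ (four orders);
3. $\min\{H(J^*|X_3),\,I(J^*;X_2|X_4)\}$ for $X_3-X_1-X_2-X_4$, and the symmetric expression for $X_3-X_2-X_1-X_4$.

We next evaluate the price of the third key for a family of sources. Fix $L\ge3$ and $m\ge2$. Let $X_1$ be uniform on $\mathbb Z_{mL}$ and let $X_3=X_1 \bmod L$. Let $X_2$ be $X_1$ or $X_1+1$ according to an independent fair coin, and let $X_4$ be constant. For a distribution $\mu$ on $\mathbb Z_L$, put

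$$D(\mu)=\sum_{j\in\mathbb Z_L}\frac{\mu_j+\mu_{j+1}}2\left[1-h\!\left(\frac{\mu_j}{\mu_j+\mu_{j+1}}\right)\right],\qquad c_L=\min_{\mu:\ \mu_0=0}D(\mu).$$

Terms with $\mu_j+\mu_{j+1}=0$ are omitted.

***Corollary 3***: For this source, non-negative rates $(0,R_1,0,R_3)$ are achievable at public rate $R_F$ if and only if

$$R_3\le\log m,\qquad c_L\,\frac{R_3}{\log m}\le\min\{1-R_1,\ R_F\}.$$

Moreover,

$$\frac{\sin^2(\pi/2L)}{\ln2}\le c_L\le\frac{2\sin^2(\pi/2L)}{\ln 2}.$$

Without discussion this source gives no third key. Publishing $X_3^N$ gives $R_3=\log m$ but destroys the whole one-bit private key $K_1$. The optimal scheme obtains the same $R_3$ and loses only $\Theta(1/L^2)$ bits, whatever the value of $m$. The squared-sine distribution behind the upper bound is familiar from work on parallel repetition and on cutting the torus [14], [15].

For the three keys of [7], only the channels from $X_3$ to the other terminals matter. The Markov chain can there be replaced by stochastic degradedness. This is no longer true with the third key.

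***Proposition 2***: For every $q\in(0,\frac12)$ there is a source with $X_4$ constant, in which $p(x_2|x_3)$ is a stochastically degraded version of $p(x_1|x_3)$, such that

$$R_0=R_1=1-h(q),\quad R_2=0,\quad R_3=h(q),\quad R_F=2h(q)$$

is achievable. For the same source, (6)–(10) with $R_3=h(q)$ force

$$R_1\le h(2q(1-q))-h(q),\qquad R_F\ge1.$$

As $q\to0$, the formula thus underestimates $R_1$ and overestimates $R_F$ by unbounded factors.

## IV. PROOFS

### *A. Proof of Theorem 1 (achievability)*

We use two facts about i.i.d. sources. A random binning of rate $r$ maps each sequence of length $n$ independently and uniformly to one of $\lceil2^{nr}\rceil$ indices.

**(B1)** [16] If $S^n$ is binned at a rate above $H(S|E)$, it can be recovered from its index and $E^n$ with expected error tending to zero.

**(B2)** [17, Theorem 1] Let $S_1^n,\dots,S_k^n$ be binned independently at rates $r_1,\dots,r_k$. Suppose that $\sum_{j\in A}r_j<H(S_A|E)$ for every nonempty set $A$. Then the indices are uniform and independent of $E^n$, up to an expected total variation distance tending to zero.

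In (B2), the conditional entropy of the indices given $E^n$ is consequently within $o(n)$ of the logarithm of their joint range.

*Step 1: $U$ and $V$ are functions of $X_3$.* Here $J$ may be any variable that is a function of $(U,X_1)$ and of $(U,X_2)$. Put $a=H(U|X_2)$ and $b=H(V|U,X_1)$. The right side of (10) equals $a+b$. By the Markov chain, (6)–(9) read

$$a+R_0\le H(U|X_4),\qquad b+R_1\le H(V|U,X_2,X_4),$$

$$R_3\le H(U,J|X_3),\qquad a+R_0+R_3\le H(U,J|X_4). \tag{11}$$

Fix $\delta>0$ and draw the following independent binnings. Indices of rate zero are omitted.

| Sequence | Indices | Rates |
|---|---|---|
| $U^n$ | $F_0',\ F_0'',\ K_0$ | $[a-\delta]^+,\ 2\delta,\ [R_0-\delta]^+$ |
| $(U^n,V^n)$ | $F_1',\ F_1'',\ K_1$ | $[b-\delta]^+,\ 2\delta,\ [R_1-\delta]^+$ |
| $(U^n,J^n)$ | $K_3$ | $[R_3-\delta]^+$ |

Terminal 3 publishes $F=(F_0',F_0'',F_1',F_1'')$, at rate at most $a+b+4\delta$. Since $H(U|X_1)\le a$, both silent terminals recover $U^n$ by (B1). Terminal 1 then recovers $V^n$. Both compute $J^n$, and hence their keys.

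For secrecy we may analyze the $K_3$ computed from the true $U^n$, which changes entropies by $o(n)$. By (11) and (B2), the following hold up to vanishing total variation distance:

- (i) $(F_0',K_0,K_3)$ is uniform and independent of $X_4^n$.
- (ii) $(F_1',K_1)$ is uniform and independent of $(U^n,X_2^n,X_4^n)$.
- (iii) $K_3$ is uniform and independent of $X_3^n$.

Fix binnings for which these distances and the decoding errors all tend to zero. The indices in (i) are functions of $(U^n,X_2^n)$. Therefore (i) and (ii) give

$$H(K_0,K_1,K_3|X_4^n,F)\ge H(F_0',K_0,K_3,F_1',K_1|X_4^n)-\log|\mathcal F|\ge\log|\mathcal K_0\times\mathcal K_1\times\mathcal K_3|-4n\delta-o(n).$$

In the same way, (ii) gives $H(K_1|X_2^n,F)\ge\log|\mathcal K_1|-2n\delta-o(n)$. Together with (iii), this proves (1)–(5) for $\delta$ small enough.

*Step 2: general $U$ and $V$.* We quantize blocks of length $\ell$ and apply Step 1 to the blocks. Use the covering lemma [18] for $U$, and then for $V$ given $U$. For large $\ell$ it provides functions $\bar U=(U_1,\dots,U_\ell)$ and $\bar V$ of $X_3^\ell$ such that

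$$H(\bar U)\le\ell\,[I(U;X_3)+\delta],\qquad H(\bar U,\bar V)\le\ell\,[I(U,V;X_3)+\delta]. \tag{12}$$

With probability at least $1-\delta$, each triple $(u,v,x_3)$ occurs in $(\bar U,\bar V,X_3^\ell)$ with a relative frequency within a factor $1\pm\delta$ of its probability. On the remaining inputs, we set all entries of $\bar U$ and $\bar V$ to a new symbol $*$.

Let $J_i$ be the component of $G_{U_i}$ containing $(X_{1,i},X_{2,i})$, and let $J_i$ be constant if $U_i=*$. Pairs $(u,x_3)$ of probability zero never occur. Hence $\bar J=(J_1,\dots,J_\ell)$ is *exactly* a function of $(\bar U,X_1^\ell)$ and of $(\bar U,X_2^\ell)$.

Below, $\eta$ denotes terms that vanish as $\delta\to0$. The joint law of all variables at a uniformly chosen position is within $\eta$ of the single-letter law. Let $A$ be $U$ or $(U,V)$, and let $S$ be any subset of $(X_1,X_2,X_4)$. Subadditivity and concavity give $H(S^\ell|\bar A)\le\ell[H(S|A)+\eta]$. In the other direction,

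$$\begin{aligned}
H(S^\ell|\bar A)&=H(X_3^\ell|\bar A)+\ell H(S|X_3)-H(X_3^\ell|S^\ell,\bar A)\\
&\ge\ell\,[H(X_3|A)+H(S|X_3)-H(X_3|S,A)-\eta]=\ell\,[H(S|A)-\eta],
\end{aligned}$$

where the first term is bounded by (12) and the last by subadditivity and concavity.

The block versions of the bounds (6) and (7) are linear combinations of such entropies. They are thus within $\ell\eta$ of $\ell$ times their single-letter values. For (10), the same estimates and (12) give

$$H(\bar U|X_2^\ell)+H(\bar V|\bar U,X_1^\ell)=H(\bar U,\bar V)-I(\bar U;X_2^\ell)-I(\bar V;X_1^\ell|\bar U)\le\ell\,[I(U;X_3|X_2)+I(V;X_3|U,X_1)+\eta].$$

For (8), the $J_i$ are independent given $X_3^\ell$, so

$$H(\bar J|X_3^\ell)=\sum_iH(J_i|U_i,X_{3,i})\ge\ell\,[H(J|U,X_3)-\eta].$$

Finally, the right side of (9) equals $I(U,J;X_2|X_4)$, and

$$I(\bar U,\bar J;X_2^\ell|X_4^\ell)\ge\ell\,[H(X_2|X_4)-H(X_2|X_4,U,J)-\eta].$$

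Applying Step 1 to the blocks and letting $\delta\to0$ completes the proof. ∎

### *B. Proof of Theorem 1 (converse)*

We need the following form of Han's inequality [19]. If $Y_1,\dots,Y_N$ are independent given $T$, and $K$ is a function of $(T,Y^N)$, then

$$H(K|T)=\sum_iI(K;Y_i|T,Y^{i-1})\le\sum_iI(K;Y_i|T,Y^{\setminus i})=\sum_iH(K|T,Y^{\setminus i}). \tag{13}$$

Take a scheme satisfying (1)–(5). Here $\delta$ denotes terms that vanish as $\varepsilon\to0$ and $N\to\infty$. First, by the Markov chain and Fano's inequality,

$$NR_2\le H(K_2|X_1^N,F)+N\delta=H(K_2|X_1^N,X_2^N,F)+N\delta\le N\delta.$$

So $R_2=0$. Now define

$$W=(F,K_0),\qquad U_i=(W,X_2^{\setminus i}),\qquad V_i=(U_i,K_1,X_1^{\setminus i},X_3^{i-1}).$$

These auxiliaries are of the kind used by Heegard and Berger [20]. They satisfy $(U_i,V_i)-X_{3,i}-(X_{1,i},X_{2,i},X_{4,i})$. The reason for this choice is that **the whole key $K_3$ is a function of $(U_i,X_{2,i})$**, for every $i$.

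*Step 1: the third key.* By (2), (4) and (13) with $T=(X_3^N,M)$,

$$NR_3\le H(K_3|X_3^N,M)+N\delta\le\sum_iH(K_3|X_3^N,M,X_2^{\setminus i})+N\delta\le\sum_iH(K_3|U_i,X_{3,i})+N\delta. \tag{14}$$

Next we show that $K_3$ is also nearly a function of $(U_i,X_{1,i})$. By the chain $X_3-X_1-X_2$, the symbol $X_{2,i}$ is independent of $(U_i,X_1^{\setminus i})$ given $X_{1,i}$. Once $(U_i,X_{1,i})$ is fixed, $K_3$ depends only on $X_{2,i}$ and $\hat K_3$ depends only on $X_1^{\setminus i}$. The two are therefore conditionally independent, and

$$\Pr\{K_3=\hat K_3\mid u,x_1\}\le\max_k\Pr\{K_3=k\mid u,x_1\}.$$

Averaging and using (1), we obtain a function $\phi_i$ with

$$\Pr\{K_3\ne\phi_i(U_i,X_{1,i})\}<\varepsilon. \tag{15}$$

For each value of $U_i$, the key takes at most $|\mathcal X_2|$ values. We may relabel these, and the values of $\phi_i$, by elements of $\mathcal X_2$. The error bound (15) then concerns variables on a fixed alphabet.

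*Step 2: the other rates.* The third condition in (2) gives $I(K_0;K_3)<N\varepsilon$. Hence

$$\begin{aligned}
N(R_0+R_3)&\overset{(a)}{\le}I(W,K_3;X_2^N|X_4^N)+N\delta\\
&\overset{(b)}{\le}\sum_iI(W,K_3,X_2^{\setminus i},X_4^{\setminus i};X_{2,i}|X_{4,i})+N\delta\\
&\overset{(c)}{=}\sum_i\big[I(U_i;X_{2,i}|X_{4,i})+H(K_3|U_i,X_{4,i})\big]+N\delta.
\end{aligned}\tag{16}$$

Here (a) uses (3), (4) and Fano's inequality at Terminal 2, and (b) uses the chain rule. Step (c) holds because $X_4^{\setminus i}$ is independent of the other variables given $X_2^{\setminus i}$, and $K_3$ is a function of $(U_i,X_{2,i})$. The same steps without $K_3$ give

$$NR_0\le\sum_iI(U_i;X_{2,i}|X_{4,i})+N\delta. \tag{17}$$

For the private key of Terminal 1, condition (2) and Fano's inequality for $K_0$ and $K_1$ give

$$NR_1\le I(K_1;X_1^N|X_2^N,W)+N\delta\le\sum_iI(V_i;X_{1,i}|U_i,X_{2,i})+N\delta. \tag{18}$$

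For the public rate,

$$\begin{aligned}
NR_F+N\delta&\overset{(a)}{\ge}I(W;X_1^N|X_2^N)+H(W,K_1|X_1^N,X_2^N)\\
&\ge I(W;X_1^N|X_2^N)+I(W,K_1;X_3^N|X_1^N,X_2^N)\\
&\overset{(b)}{\ge}\sum_i\big[I(U_i;X_{1,i}|X_{2,i})+I(V_i;X_{3,i}|X_{1,i},X_{2,i})\big]\\
&\overset{(c)}{=}\sum_i\big[I(U_i;X_{3,i}|X_{2,i})+I(V_i;X_{3,i}|U_i,X_{1,i})\big].
\end{aligned}\tag{19}$$

Here (a) follows from $H(F)\ge H(F|X_2^N)$ and Fano's inequality for $K_0$ and $K_1$. Step (b) uses the chain rule and the independence of the letters. Step (c) uses $U_i-V_i-X_{3,i}-X_{1,i}-X_{2,i}$.

*Step 3: passage to exact agreement.* Let $Q$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $U=(U_Q,Q)$ and $V=V_Q$. Inequalities (14) and (16)–(19) become (6)–(10) up to $\delta$, with $J$ replaced by a variable $J'=\psi(U,X_2)\in\mathcal X_2$. By (15), some function $\phi$ satisfies $\Pr\{J'\ne\phi(U,X_1)\}<\varepsilon$.

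For each $u$, Carathéodory's theorem reduces $V$ to $|\mathcal X_3|+2$ values while preserving $p(x_3|u)$, $H(X_1|X_2,V,U=u)$ and $H(X_3|X_1,V,U=u)$. Each $u$ is then described by a distribution $p(v,x_3|u)$ on a fixed alphabet and two maps $\phi(u,\cdot)$ and $\psi(u,\cdot)$. These descriptions form a compact set.

Associate with each description the vector consisting of $p(x_3|u)$ and the following six quantities, all computed given $U=u$:

$$H(X_2|X_4),\quad H(J'|X_3),\quad H(J'|X_4),\quad I(V;X_1|X_2),\quad I(V;X_3|X_1)-H(X_3|X_2),\quad \Pr\{\phi\ne\psi\}.$$

This vector depends continuously on the description. Its possible values therefore form a compact set $\mathcal S$ in dimension $|\mathcal X_3|+5$. The right sides of the five bounds are affine functions of the average of the vector over $U$. That average lies in the convex hull of $\mathcal S$, which is compact.

Let $\varepsilon\to0$ and $N\to\infty$, and take a convergent subsequence of the averages. The limit is a mixture of at most $|\mathcal X_3|+6$ points of $\mathcal S$. It has the correct marginal $p(x_3)$, and its last coordinate is zero. It thus defines $(U,V,J')$ satisfying the five bounds exactly, with $J'=\phi(U,X_1)=\psi(U,X_2)$ almost surely.

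Such a $J'$ is a function of $(U,J)$. Replacing it by $J$ can only increase the right sides of (8) and (9). ∎

### *C. Proofs of Proposition 1 and Corollary 2*

Let $T_i=(M,X_3^{\setminus i},X_2^{\setminus i})$, which is independent of the $i$th source letter. By (13),

$$H(K_3|X_3^N,M,E^N)\le\sum_iH(K_3|T_i,X_{3,i},E_i).$$

The key $K_3$ is a function of $(T_i,X_{3,i},X_{2,i})$. Given $(T_i,X_{3,i},X_{1,i})$, it is independent of $\hat K_3$. As in (15), some function of $(T_i,X_{3,i},X_{1,i})$ therefore equals $K_3$ with probability at least $1-\varepsilon$.

Call a value $(t,x_3)$ *good* if the two functions agree on every edge of the graph of $x_3$. For a good value, $K_3$ is a function of $J_i^*$. For any other value, the conditional probability of disagreement is at least $p_*$, so these values have total probability at most $\varepsilon/p_*$. For each of them the conditional entropy of $K_3$ is at most $\log|\mathcal X_2|$. Averaging proves Proposition 1. ∎

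We turn to the three cases of Corollary 2.

1) Suppose that $X_3$ lies between $X_1$ and $X_2$. The graph of each $x_3$ is then complete bipartite on its non-isolated vertices, so $H(J^*|X_3)=0$.

Otherwise $X_4$ lies between them and $X_3$ is at an end of the chain. Then $X_1^N$ and $X_2^N$ are independent given $(X_4^N,F)$. Hence $H(K_3|X_4^N,F)\le H(K_3|\hat K_3)$, and (3) with Fano's inequality gives $R_3=0$.

2) For achievability, Terminal 3 publishes $X_3^N$, and the silent terminals bin $J^{*N}$ at a rate below $H(J^*|X_3,X_4)$. Secrecy follows from (B2).

If $X_4-X_3-(X_1,X_2)$, this rate equals $H(J^*|X_3)$, and Proposition 1 gives the converse. If $X_3-X_4-(X_1,X_2)$, then

$$H(K_3|X_4^N,F)=H(K_3|X_3^N,M,X_4^N).$$

The converse follows from (3) and Proposition 1 with $E=X_4$.

3) Since $J$ is a function of $(U,J^*)$, the bound (8) is at most $H(J^*|X_3)$. The bound (9) is at most $I(U,J^*;X_2|X_4)=I(J^*;X_2|X_4)$. Both values are attained by $U=X_3$. ∎

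### *D. Proof of Corollary 3*

Since $X_3$ is a function of $X_1$, the choice $V=X_3$ is optimal in (7) and costs nothing in (10). At $R_0=0$, (9) is implied by (8). Let $\mu^u$ be the law of $X_3$ given $U=u$. Then

$$H(X_3|X_2,U=u)=1-D(\mu^u),\qquad H(X_3|X_2)=1.$$

So (7) and (10) become $R_1\le1-\mathbb E D(\mu^U)$ and $R_F\ge\mathbb E D(\mu^U)$.

If $\mu^u$ has full support, $G_u$ is a single cycle and $H(J|X_3,U=u)=0$. If $\mu^u$ has a zero, the possible values of $X_1$ split into arcs of fewer than $L$ points, and these arcs are the components. Given $X_3$, the $m$ equally likely values of $X_1$ lie in different arcs, so $H(J|X_3,U=u)=\log m$.

Let $\theta$ be the probability that $\mu^U$ has a zero. Then (8) reads $R_3\le\theta\log m$. Since $D$ is non-negative and invariant under rotation, $\mathbb E D(\mu^U)\ge\theta c_L$.

Equality holds if $\mu^U$ is a uniformly random rotation of a minimizer with probability $\theta$, and is uniform otherwise. These distributions average to the uniform one, so they define a valid $U$. This proves the description of the region.

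To bound $c_L$, let $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and put $t=(\alpha-\beta)/(\alpha+\beta)$. Then

$$(\ln2)\left[1-h\!\left(\tfrac{\alpha}{\alpha+\beta}\right)\right]=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

The series is at least $t^2/2\ge(1-\sqrt{1-t^2})/2$. It is at most

$$\sum_{k\ge1}\binom{2k}{k}\frac{t^{2k}}{4^k(2k-1)}=1-\sqrt{1-t^2},$$

because $\binom{2k}{k}4^{-k}\ge1/(2k)$. Also, $(\alpha+\beta)(1-\sqrt{1-t^2})=(\sqrt\alpha-\sqrt\beta)^2$. Therefore

$$\frac{\mathcal E(\mu)}{4\ln2}\le D(\mu)\le\frac{\mathcal E(\mu)}{2\ln2},\qquad\text{where }\ \mathcal E(\mu)=\sum_j(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})^2.$$

Under $\mu_0=0$, the minimum of $\mathcal E$ is the lowest Dirichlet eigenvalue of a path with $L-1$ interior vertices. This eigenvalue is $4\sin^2(\pi/2L)$, attained at $\mu_j\propto\sin^2(\pi j/L)$. ∎

### *E. Proof of Proposition 2*

Let $B_1,B_2$ be fair bits and let $A,A'$ be Bernoulli($q$), all independent. Set

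$$X_3=(B_1,B_2),\qquad X_1=(B_1\oplus A,\ B_2\oplus A'),\qquad X_2=B_2\oplus A.$$

Given $X_3$, the second component of $X_1$ has the same law as $X_2$. The source is therefore stochastically degraded.

Terminal 3 publishes bin indices of $B_1^N$ and of $B_2^N$, each at a rate slightly above $h(q)$. By (B1), Terminal 1 recovers both sequences and Terminal 2 recovers $B_2^N$. Both then know $A^N$.

The keys $K_0$, $K_1$ and $K_3$ are further bin indices of $B_2^N$, $B_1^N$ and $A^N$, respectively. These three sequences are independent, and $X_2^N$ is a function of $(B_2^N,A^N)$. Applying (B2) as in Section IV.A gives the stated rates.

Now evaluate (6)–(10) for this source, and put $B=B_1\oplus B_2$. If both values of $B$ are possible given $U=u$, then $G_u$ is complete bipartite and $J$ is constant. If only one value is possible, $J$ is equivalent to $X_2$, and $H(J|X_3,U=u)=h(q)$. Hence $R_3=h(q)$ forces $B$ to be a function of $U$.

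It follows that (10) is at least $H(B|X_2)=1$. Moreover, the first component of $X_1$ equals $X_2\oplus B$ and is determined by $(U,X_2)$. So (7) is at most

$$I(X_3;X_1|U,X_2)=H(B_2\oplus A'|U,X_2)-h(q)\le H(A\oplus A')-h(q).$$

Since $A\oplus A'$ is Bernoulli$(2q(1-q))$, this is the claimed bound. ∎

## V. CONCLUSION

We have added to the model of [7] a private key between the two silent terminals, hidden from the terminal that speaks. For the chain $X_3-X_1-X_2-X_4$, Theorem 1 gives the exact trade-off among the four keys and the public rate. With unlimited public rate, the capacity of the new key is known for every Markov ordering of the sources.

Two questions remain. For the chain $X_2-X_1-X_3-X_4$ and its symmetric version, we have found the capacity of the third key but not its trade-off with the other keys. For sources that are only stochastically degraded, Proposition 2 shows that a different formula is needed. In that example the silent terminals reach their common key by decoding different descriptions of $X_3$.

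## REFERENCES

[1] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[4] C. Ye and P. Narayan, "The secret key-private key capacity region for three terminals," arXiv:cs/0511047.

[5] H. Zhang, L. Lai, Y. Liang and H. Wang, "The capacity region of the source-type model for secret key and private key generation," arXiv:1404.6471.

[6] S. Salimi, M. Salmasizadeh and M. R. Aref, "Rate regions of secret key sharing in a new source model," arXiv:1004.0799.

[7] P. Babaheidarian, S. Salimi and M. R. Aref, "A new secret key agreement scheme in a four-terminal network," arXiv:1103.5197.

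[8] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] J. Liu, P. Cuff and S. Verdú, "Secret key generation with one communicator and a one-shot converse via hypercontractivity," arXiv:1504.05526.

[10] C. Chan, M. Mukherjee, N. Kashyap and Q. Zhou, "On the optimality of secret key agreement via omniscience," arXiv:1702.07429.

[11] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, 1973.

[12] C. Chan, M. Mukherjee, P. K. Vippathalla and Q. Zhou, "Multiterminal secret key agreement with nearly no discussion," arXiv:1904.11383.

[13] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," in *Proc. IEEE FOCS*, 2008.

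[15] N. Alon and B. Klartag, "Economical toric spines via Cheeger's inequality," *J. Topology and Analysis*, vol. 1, 2009.

[16] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[17] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[20] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.
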